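# A Complexity Dichotomy for an Energy Harvesting Link With Activation and Startup Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines which step-function power consumption models make offline rate maximization difficult on a single slotted energy harvesting link. A model consists of a fixed number of parallel streams, a nondecreasing circuit cost that depends on the set of active streams, and a startup cost. The problem is solved exactly in polynomial time if the circuit cost is a multiple of the nullity function of a matroid and, in addition, either the startup cost is zero or some stream can be kept on for free. This holds for arbitrary fading and energy arrivals, a finite or infinite battery, and a common peak power limit. For every other such model, the problem is shown to be NP-hard by reduction from Partition. In particular, a common charge per active stream is tractable. Two different positive charges are hard, and so is a charge per active slot with two or more streams. The algorithm rests on the fact that on/off patterns of equal size that no single exchange improves form a chain, even when their water levels differ.**

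***Index Terms*— Energy harvesting, circuit power, startup cost, step functions, waterfilling, matroids, computational complexity.**

## I. Introduction

A transmitter that lives on harvested energy often spends as much on being switched on as on radiating. Gregori, Payaró, and Palomar [1] describe this expense by sums of products of step functions. Their main example has three energy sinks: a charge $\alpha$ per active slot, a charge $\beta$ per active stream, and a charge $\gamma$ per off-on transition. They observe that sum-rate maximization under this model is NP-hard, and they propose a smoothing method, the Iterative Smooth and Convex approximation Algorithm (ISCA).

That hardness is inherited from multiuser interference [2], and it is present when all three charges are zero. It therefore says nothing about the step functions. This paper removes the interference and asks which energy sinks are themselves a source of hardness.

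Without circuit costs, the single-link problem is convex and is solved by directional waterfilling [3], [4], or by general methods for nested constraints [5]. With circuit costs, exact solutions are known when a channel may be used for an arbitrary fraction of an epoch [6]–[8], because this freedom makes the problem convex again. When on/off decisions are made slot by slot, the closest results are [9] and [10]. They use relaxations to obtain an upper bound and an asymptotically optimal allocation. We know of no exact polynomial-time algorithm for a slotted fading link with arbitrary arrivals, even with one stream and an infinite battery.

On the negative side, reductions from Partition are known for fixed charges combined with convex costs [11] and for speed scaling with a sleep state [12]. Our reductions are of the same kind, but they must work for every fixed consumption model of a given type, using only the gains and the arrivals.

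The contributions are the following:

- Classifying all single-link models with a fixed number of streams, a nondecreasing per-slot circuit cost, and a startup cost. Each is either polynomial or NP-hard, and the boundary is described by matroids (Theorem 1).
- Proving that, with one common charge, an interval of $\ell$ transmission opportunities admits only $O(\ell^3)$ on/off patterns that can be optimal at a constant water level (Lemma 3).
- Deriving an exact algorithm for all the tractable models. It also handles a finite battery, which [1] does not consider.
- Showing that the hard cases of the $(\alpha,\beta,\gamma)$ model are hard with a single energy packet, whereas unequal per-stream charges become hard only through energy causality.

Section II formulates the problem and states the classification. Section III derives the structure of optimal allocations, and Section IV turns it into an algorithm. Section V treats the hard models. Section VI specializes the results to the models of [1], and Section VII concludes.

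*Notation:* $[K]=\{1,\dots,K\}$ and $(x)^+=\max\{x,0\}$. Index intervals such as $(u,m]$ contain only integers. Logarithms are natural, and $\mathbb 1[\cdot]$ is an indicator.

## II. System Model and Problem Formulation

One transmitter uses $K$ parallel streams during $N$ slots of unit duration. Stream $k$ has gain-to-noise ratio $h(k,n)\ge0$ in slot $n$, and a packet of energy $E_n\ge0$ arrives at the start of that slot. The battery capacity $B$ and the peak power $P$ are positive and may be infinite.

In slot $n$, the transmitter selects an active set $\sigma_n\subseteq[K]$ and powers $p(k,n)\in[0,P]$ that vanish outside $\sigma_n$. With $\sigma_0=\emptyset$, it consumes

$$
\mathcal C_n=\sum_{k=1}^Kp(k,n)+g(\sigma_n)+\gamma\,\mathbb 1[\sigma_{n-1}=\emptyset,\ \sigma_n\ne\emptyset]. \tag{1}
$$

Here $\gamma\ge0$, and $g$ is any set function that is nondecreasing under inclusion and has $g(\emptyset)=0$. The multilinear expansion of $g$ is a sum of products of step functions, so (1) is an instance of the generalized model [1, Eq. (6)].

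With battery levels $b_n$ and $b_0=0$, the offline problem is

$$
\max\ R=\sum_{n,k}\log\bigl(1+h(k,n)p(k,n)\bigr)\quad\text{s.t.}\quad b_n=\min\{B,\,b_{n-1}+E_n\}-\mathcal C_n\ge0,\ \ \forall n. \tag{2}
$$

The *model* $(K,g,\gamma)$ is fixed and has rational values. The *input* consists of $N$ and the rational gains, packets, $B$, and $P$, written in binary.

*Remark 1:* We allow a stream to be active at zero power, so that the maximum is attained. If $\gamma=0$, this does not change the optimum. If $\gamma>0$ and $B=\infty$, the optimum equals the supremum under the convention of [1], where active means positive power. To see this, switch off all slots before the first positive power and scale the powers by $1-\epsilon$. Then spend part of the resulting slack on the active streams that have zero power.

*Definition 1:* A model is *matroidal* if both of the following hold:

1. $g(\sigma)=\beta\,(|\sigma|-r(\sigma))$ for some $\beta>0$ and the rank function $r$ of some matroid on $[K]$.
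2. Either $\gamma=0$, or $g(\{k\})=0$ for some $k$.

Condition 1 covers a common charge per stream ($r\equiv0$). It also covers hardware that supplies its first $r_0$ streams for free and charges for each further one ($r(\sigma)=\min\{|\sigma|,r_0\}$).

***Theorem 1:*** *(a) For a matroidal model, an optimal solution of (2) can be computed exactly in polynomial time. (b) For every other model of the form (1), deciding whether the optimum of (2) reaches a given rational threshold is NP-hard, even when $B=P=\infty$.*

## III. Structure of the Optimal Allocation

In Sections III and IV, the model is matroidal.

### A. Reduction to a Single Charge

Suppose that $\gamma>0$ and $g(\{k_0\})=0$. After the first startup, every idle slot can be replaced by one in which only $k_0$ is active, at zero power. No slot then consumes more, so one startup suffices.

We try each starting slot $n_0$ at which the stored energy $\min\{B,E_1+\dots+E_{n_0}\}$ is at least $\gamma$. Subtracting $\gamma$ from this energy leaves a problem without startup cost on slots $n_0,\dots,N$. Hence we may assume that $\gamma=0$.

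In each slot $n$, let $J_n$ be a basis of the matroid with maximum total gain.

***Lemma 1:*** *Replacing $g(\sigma_n)$ by $\beta|\sigma_n\setminus J_n|$ leaves the optimal value unchanged. Every allocation that is feasible after the replacement is feasible for (2).*

*Proof:* See Appendix A. ∎

List the $M=KN$ stream-slot pairs in time order and call them *items*. Item $i$ has power $p_i$ and inverse gain $a_i\in(0,\infty]$. The *free* items, $\mathcal F$, are those in the bases $J_n$ together with those of zero gain. The other items, $\mathcal G$, are *charged*.

Truncating every packet to $B$ does not alter (2). After this truncation, let $U_i$ be the total energy that has arrived up to and including the slot of item $i$. Put

$$
L_0=U_0=0,\qquad L_i=(U_{i+1}-B)^+\ \ (0<i<M),\qquad L_M=U_M .
$$

Then $L_i\le U_i$. An allocation with $0\le p_i\le P$ is feasible if and only if there are numbers $Y_0=0,Y_1,\dots,Y_M$ with

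$$
Y_i-Y_{i-1}\ge p_i+\beta\,\mathbb 1[i\in\mathcal G,\ p_i>0],\qquad L_i\le Y_i\le U_i. \tag{3}
$$

The number $Y_i$ is the energy consumed or discarded so far. Indeed, the least sequence that satisfies the lower bounds in (3) is

$$
Y_i=\max\bigl\{L_i,\ Y_{i-1}+p_i+\beta\,\mathbb 1[i\in\mathcal G,\ p_i>0]\bigr\}. \tag{4}
$$

This is the battery recursion of (2), with any final leftover discarded.

### B. Stable Sets

Order the charged items by decreasing gain, with ties broken in a fixed way. Write $i\prec j$ if $i$ precedes $j$ in this order, and say that $i$ is *better*. For a water level $w\ge0$, define

$$
q_i(w)=\min\{P,(w-a_i)^+\},\qquad s_i(w)=\beta+q_i(w).
$$

At a given level, a better item uses at least as much energy. More precisely,

$$
i\prec j\ \text{ and }\ w\le w'\quad\Longrightarrow\quad s_j(w)\le s_i(w'). \tag{5}
$$

A *node* is a pair $(u,y)$ with $0\le u\le M$ and $y\in\{L_u,U_u\}$. Fix a node and an index $m>u$. For $S\subseteq\mathcal G\cap(u,m]$ and $u\le\tau\le m$, let

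$$
Y_\tau(S,w)=y+\sum_{i\in S,\ i\le\tau}s_i(w)+\sum_{i\in\mathcal F\cap(u,\tau]}q_i(w).
$$

*Definition 2:* The set $S$ is *stable on $(u,m]$ at level $w$* if the following hold:

- **(S1)** $L_\tau\le Y_\tau(S,w)\le U_\tau$ for $u<\tau<m$.
- **(S2)** Let $j\in S$, and let $i\in(\mathcal G\cap(u,m])\setminus S$ satisfy $i\prec j$.
  - If $i<j$, some $\tau\in[i,j)$ has $Y_\tau(S,w)+s_j(w)>U_\tau$.
  - If $i>j$, some $\tau\in[j,i)$ has $Y_\tau(S,w)-s_j(w)<L_\tau$.

We call $S$ *stable* if it is stable at some level.

Condition (S2) says that the battery constraints forbid moving the energy of an active item to a better idle one. Stability is hereditary: if $S$ is stable on $(u,m]$, then $S\setminus\{m\}$ is stable on $(u,m-1]$ at the same level. On the empty interval, the empty set is stable.

By *waterfilling* a budget over a set of items, we mean maximizing their total rate subject to that budget and to $0\le p_i\le P$. Items of zero gain receive no power. The maximizer is unique and has the form $p_i=q_i(w)$ for some $w\ge0$.

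***Lemma 2:*** *There are an optimal solution $(p,Y)$ of (3) and a partition of $(0,M]$ into blocks $(u,m]$ with the following properties:*

1. *Both $(u,Y_u)$ and $(m,Y_m)$ are nodes, and no energy is discarded at the items in $(u,m)$.*
2. *The set $S$ of charged items of the block with positive power is stable on $(u,m]$ from the node $(u,Y_u)$.*
3. *The powers in the block are obtained by waterfilling $Y_m-Y_u-\beta|S|$ over $S\cup(\mathcal F\cap(u,m])$.*

*Proof:* See Appendix B. ∎

Cutting at the instants when storage is empty or full is a classical device in inventory theory [13] and in directional waterfilling [3]. The difficulty here is that each block has exponentially many candidate sets $S$, and that its water level depends on the choice.

### C. Stable Sets Form Chains

***Lemma 3:*** *Fix a node $(u,y)$ and an index $m=u+\ell$.*

*(a) Let $S$ and $S'$ be stable on $(u,m]$ at levels $w\le w'$, respectively, with $|S|=|S'|$. Then*

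$$
|S\cap(u,\tau]|\ge|S'\cap(u,\tau]|\qquad\text{for every }\tau\in(u,m].
$$

*(b) At most $(\ell^3+5\ell+6)/6$ sets are stable on $(u,m]$.*

*Proof:* Write $Y_\tau=Y_\tau(S,w)$, $Y'_\tau=Y_\tau(S',w')$, and $D_\tau=Y'_\tau-Y_\tau$, so that $D_u=0$. Mark the items of $S\setminus S'$ with a minus and those of $S'\setminus S$ with a plus. The sequence $D$ can decrease only at a minus, and it increases by $s_j(w')$ at a plus $j$. We examine pairs of consecutive marks.

*If a minus $i$ is followed by a plus $j$, then $D_j>0$.* There are two cases.

- If $i\prec j$, then (S2) for $S'$ and (S1) for $S$ give $\tau\in[i,j)$ with $Y'_\tau+s_j(w')>U_\tau\ge Y_\tau$.
- If $j\prec i$, then (S2) for $S$ and (S1) for $S'$ give $\tau\in[i,j)$ with $Y_\tau-s_i(w)<L_\tau\le Y'_\tau$. Moreover, $s_i(w)\le s_j(w')$ by (5).

In both cases $D_\tau>-s_j(w')$. Therefore $D_j\ge D_\tau+s_j(w')>0$.

*If a plus $j$ is followed by a minus $i$, then $D_{j-1}<0$.* Again there are two cases.

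- If $j\prec i$, then (S2) for $S$ and (S1) for $S'$ give $\tau\in[j,i)$ with $Y_\tau+s_i(w)>U_\tau\ge Y'_\tau$. Moreover, $s_i(w)\le s_j(w')$ by (5).
- If $i\prec j$, then (S2) for $S'$ and (S1) for $S$ give $\tau\in[j,i)$ with $Y'_\tau-s_j(w')<L_\tau\le Y_\tau$.

In both cases $D_\tau<s_j(w')$. Therefore $D_{j-1}\le D_\tau-s_j(w')<0$.

Now take a maximal run of plus marks that is followed by a minus, and let $j$ be its last item. Then $D_{j-1}<0$, so the run must be preceded by a minus. Hence $D$ is positive after the first item of the run, and it stays positive throughout the run. This is compatible with $D_{j-1}<0$ only if the run has length one.

Thus every plus before the last minus is immediately preceded by a minus mark. Up to the last minus, no prefix contains more plus marks than minus marks. After it, the surplus of minus marks decreases to its final value, which is zero. This proves (a).

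By (a), two different stable sets of the same size $k$ have different sums of indices. Such a sum takes at most $k(\ell-k)+1$ values. Adding over $0\le k\le\ell$ gives (b). ∎

## IV. The Exact Algorithm

Heredity lets us generate the stable sets one item at a time, and Lemma 3 keeps the lists short. The blocks are then joined by a longest path computation.

---

**Algorithm 1** Exact allocation with a single charge

**Step 1:** For every node $(u,y)$ with $u<M$, set $\mathcal S_u=\{\emptyset\}$ and perform Steps 2 and 3 for $m=u+1,\dots,M$.

**Step 2:** For each $S\in\mathcal S_{m-1}$, form the candidate $S$ and, if $m\in\mathcal G$, the candidate $S\cup\{m\}$. Let $\mathcal S_m$ contain the candidates that are stable on $(u,m]$.

**Step 3:** For each $S\in\mathcal S_m$ and each $y'\in\{L_m,U_m\}$ with $y'-y-\beta|S|\ge0$, waterfill this budget over $S\cup(\mathcal F\cap(u,m])$. If the resulting level satisfies (S1), create an arc from $(u,y)$ to $(m,y')$, weighted by the resulting rate.

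**Step 4:** Return the allocation along a longest path from $(0,0)$ to $(M,U_M)$.

---

*Proof of Theorem 1(a):* By heredity, $\mathcal S_m$ is the family of all stable sets on $(u,m]$. Every path gives a solution of (3), because any surplus in a block can be discarded at its last item. By Lemma 2, some path gives an optimal solution. The algorithm is therefore correct.

To test stability, consider the functions $Y_\tau(S,w)$ and $Y_\tau(S,w)+s_j(w)$, and also $Y_\tau(S,w)-s_j(w)$ for $j\in S$ with $j\le\tau$. All are nondecreasing and piecewise linear in $w$, with breakpoints among the numbers $a_i$ and $a_i+P$.

Each of the $O(M^2)$ inequalities in Definition 2 thus defines a half-line of levels, possibly empty or the whole line. Once the breakpoints are sorted, this half-line is found in $O(M)$ operations. For each pair $(i,j)$, condition (S2) is a union of half-lines with the same direction, which is again a half-line. Intersecting all the conditions tests one set in $O(M^3)$ operations.

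There are $O(M^2)$ lists, each of size $O(M^3)$. Algorithm 1 therefore uses $O(M^8)$ arithmetic operations and comparisons, and it is called at most $N$ times if $\gamma>0$.

All levels and powers are rational numbers of polynomial length. Path weights are compared exactly through the rational products $\prod_i(1+p_i/a_i)$, so no logarithm has to be evaluated. ∎

*Remark 2:* We have not tried to optimize the exponent. The proof needs a common peak limit, since limits that vary between items can violate (5).

## V. The Hard Models

A *marginal charge* is a number $g(A\cup\{k\})-g(A)$ with $k\notin A$. We say that $g$ has a *shared charge* if there are a set $A$ and distinct streams $k,l\notin A$ with

$$
g(A\cup\{k,l\})+g(A)<g(A\cup\{k\})+g(A\cup\{l\}). \tag{6}
$$

***Lemma 4:*** *If $g$ has no shared charge and all its positive marginal charges are equal, then it satisfies condition 1 of Definition 1.*

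*Proof:* Let $\beta$ be the common positive marginal charge, or $\beta=1$ if there is none. Put $r(\sigma)=|\sigma|-g(\sigma)/\beta$. Then $r(\emptyset)=0$, and all increments of $r$ lie in $\{0,1\}$. Since (6) never holds, $r$ is submodular. These are the rank axioms of a matroid. ∎

The next two lemmas concern the decision problem of Theorem 1(b), with $B=P=\infty$.

***Lemma 5:*** *The problem is NP-hard, even with a single packet in slot 1, if (a) $\gamma=0$ and $g$ has a shared charge, or (b) $\gamma>0$ and $g(\{k\})>0$ for every $k$.*

*Proof:* See Appendices C and D. ∎

***Lemma 6:*** *The problem is NP-hard if $\gamma=0$ and $g$ has two different positive marginal charges.*

*Proof:* See Appendices C and E. ∎

Both proofs create many binary choices whose alternatives are equally profitable at water level one but use different amounts of energy. A target rate is reached only if the chosen amounts add up exactly to the harvested energy.

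*Proof of Theorem 1(b):* If $\gamma=0$, apply Lemmas 4, 5(a), and 6. If $\gamma>0$ and every $g(\{k\})$ is positive, apply Lemma 5(b).

In the remaining case, $\gamma>0$, some stream can be kept on for free, and condition 1 fails. The model $(K,g,0)$ is then hard. Take an instance of it with $B=\infty$ and add $\gamma$ to $E_1$. Under $(K,g,\gamma)$, this extra energy pays for a startup in slot 1, and the free stream prevents any further startup. Conversely, any solution pays $\gamma$ in its first active slot. The two optima are therefore equal. ∎

## VI. Results for the Three Energy Sinks

The models $\mathcal C^1$ and $\mathcal C^2$ of [1] correspond to $g(\sigma)=\alpha\mathbb 1[\sigma\ne\emptyset]+\beta|\sigma|$ with $\alpha,\beta\ge0$. In $\mathcal C^1$, the startup cost is zero.

***Corollary 1:*** *For these models, (2) is solvable exactly in polynomial time if*

$$
(\alpha=0\ \text{ or }\ K=1)\qquad\text{and}\qquad(\gamma=0\ \text{ or }\ \alpha+\beta=0).
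$$

*Otherwise it is NP-hard, even with a single packet.*

*Proof:* Under the first condition, $g$ is a constant times $|\sigma|$, and the second condition is condition 2 of Definition 1. If the second fails, Lemma 5(b) applies. If only the first fails, then $\alpha>0$ and $\gamma=0$, so Lemma 5(a) applies with $A=\emptyset$. ∎

Thus the slotted problem of [9] and [10] has an exact polynomial-time solution for one stream, and for any number of streams without a per-slot charge. With two streams and $\alpha>0$, as in the point-to-point experiments of [1], it has none unless P = NP.

*Remark 3 (The Role of Harvesting):* Let $g(\sigma)=\sum_{k\in\sigma}\beta_k$ and $\gamma=0$, with two different positive charges $\beta_k$. With a single packet, each stream should use its best slots. Trying the $(N+1)^K$ possible vectors of slot counts then solves the problem in polynomial time. With several packets, Lemma 6 shows that the problem is NP-hard.

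*Remark 4 (Comparison With Smoothing):* The ISCA can lose the entire rate on a tractable instance. Take $K=1$, $h\equiv1$, $\beta=2$, $\alpha=\gamma=0$, and a single packet $E_1=N\ge4$. Start the ISCA at zero, as in [1].

Its inner problems have unique solutions and are invariant under permutations of the slots. Its warm start along the segment toward zero preserves this symmetry. Every iterate therefore uses the same power $p$ in all slots. With smoothing parameter $\rho$, the energy constraint is $p+2(1-e^{-p/\rho})\le1$. This gives $p\le\rho\log2$, so the rate tends to zero with $\rho$. Using $\lfloor N/4\rfloor$ slots at power 2 instead gives the rate $\lfloor N/4\rfloor\log3$.

This example relies on exact symmetry, and it does not describe the random instances simulated in [1].

## VII. Conclusion

For one slotted link with a nondecreasing per-slot circuit cost and a startup cost, matroids describe the boundary of exact polynomial-time solvability, assuming P ≠ NP. On the tractable side, each slot splits into free streams and equally charged streams, and the candidate patterns form short chains. A shared charge, two different positive marginal charges, or a startup cost with no free stream each makes the problem NP-hard.

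The reductions use numbers written in binary. They do not establish strong NP-hardness or rule out approximation schemes. Consumption models with memory other than the startup term are not classified here.

## Appendix

### A. Proof of Lemma 1

Fix a slot and write $J=J_n$. Since $r(\sigma)\ge|\sigma\cap J|$, we have $g(\sigma)\le\beta|\sigma\setminus J|$. This proves the feasibility statement.

Conversely, consider an active set $\sigma$. Extend $\sigma\cap J$ to a maximal independent subset $I$ of $\sigma$, and extend $I$ to a basis $I'$. Brualdi's exchange theorem [14] gives a bijection $\pi:I'\setminus J\to J\setminus I'$ such that $(J\setminus\{\pi(e)\})\cup\{e\}$ is a basis for every $e\in I'\setminus J$.

Since $J$ has maximum total gain, the gain of $\pi(e)$ is at least that of $e$. Moreover, $\pi(e)\notin\sigma$, because $\sigma\cap J\subseteq I'$. Move the power of each $e\in I\setminus J$ to $\pi(e)$. The rate does not decrease, and the new active set $\sigma'$ satisfies

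$$
\beta|\sigma'\setminus J|=\beta|\sigma\setminus I|=g(\sigma).
$$

Doing this in every slot proves the lemma. ∎

### B. Proof of Lemma 2

Consider the optimal allocations that give no power to items of zero gain. Among them, choose one that minimizes the sum of the positions, in the order $\prec$, of its charged items with positive power. Define $Y$ by (4), and cut at every index with $Y_i\in\{L_i,U_i\}$. These indices include $0$ and $M$.

Inside a block $(u,m]$, we have $L_\tau<Y_\tau<U_\tau$ for $u<\tau<m$. By (4), no energy is discarded at these items. This proves property 1.

Keep $S$ and the endpoints $Y_u,Y_m$ fixed. Any sufficiently small change of the powers on $S\cup(\mathcal F\cap(u,m])$ remains feasible, provided that it respects the peak limit, nonnegativity, and the budget $Y_m-Y_u-\beta|S|$. The powers are therefore a local maximizer of the concave waterfilling problem, and hence its global maximizer. This proves property 3. It also gives a level $w$ with $Y_\tau=Y_\tau(S,w)$ for $u<\tau<m$, so (S1) holds.

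Suppose that (S2) fails for a pair $i\prec j$. Move the power $p_j$ and its charge from $j$ to $i$. If $i<j$, this raises $Y_\tau$ by $s_j(w)$ on $[i,j)$. If $i>j$, it lowers $Y_\tau$ by $s_j(w)$ on $[j,i)$. All other values of $Y$ are unchanged.

The failure of (S2) means that the new solution satisfies (3). Its rate is no smaller and its sum of positions is smaller, which contradicts our choice. This proves property 2. ∎

### C. Estimates Used in the Reductions

In Partition, we are given positive integers $z_1,\dots,z_\nu$ with sum $Z$. We must decide whether some subset has sum $Z/2$. The problem is NP-complete, and it remains so if the subset must have exactly $\nu/2$ elements [15, Problem SP12].

*Values and profits.* A stream in a given slot is *dead* if its gain is zero, and *live* otherwise. When $\gamma=0$, dead streams can be switched off without loss.

Let $\varphi(z)=z-1-\log z$. We specify a live stream by a *value* $v>0$. Its gain is $1/a$, where $a\in(0,1)$ solves $\varphi(a)=v$, and its *nominal power* is $\chi(v)=1-a$. The derivative $\chi'(v)=a/(1-a)$ is positive and strictly decreasing in $v$.

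Consider a pattern $\sigma=(\sigma_n)$ of live streams, with total circuit and startup energy $\Gamma(\sigma)$. Define its *profit* and its *nominal energy* by

$$
\Pi(\sigma)=\sum_i v_i-\Gamma(\sigma),\qquad Q(\sigma)=\sum_i\chi(v_i)+\Gamma(\sigma),
$$

where $i$ ranges over the active stream-slot pairs. Let $Q_n(\sigma)$ be the part of $Q(\sigma)$ spent in the first $n$ slots.

Write $E=\sum_nE_n$ and $x_i=p_i-\chi(v_i)$. The identity $\log(1+p_i/a_i)=v_i+p_i-\varphi(1+x_i)$ shows that a feasible allocation with pattern $\sigma$ has rate

$$
R=E+\Pi(\sigma)-\Lambda,\qquad\Lambda=b_N+\sum_i\varphi(1+x_i)\ge0. \tag{7}
$$

Put $d=b_N+\sum_i|x_i|$ and $\mu=1/(4KN+4)$. Then

$$
\Lambda\ge\mu\min\{d^2,1\},\qquad|Q(\sigma)-E|\le d,\qquad Q_n(\sigma)\le\sum_{t\le n}E_t+d. \tag{8}
$$

The last two inequalities follow from energy balance and causality. The first is immediate if $\Lambda\ge1/4$. Otherwise, use $\varphi(1+x)\ge\min\{x^2,1\}/4$. It gives $|x_i|<1$, hence $\Lambda\ge(b_N^2+\sum_ix_i^2)/4$, and the Cauchy–Schwarz inequality applies.

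*Forced streams.* Fix a rational $a_0\in(0,1/2)$ such that $V=\varphi(a_0)\ge2g([K])+2$. A *forced* stream has value $V$ unless stated otherwise, so its nominal power is rational. Other live streams are *optional*.

Let $\gamma=0$, and suppose that the optional streams of a slot have total value at most $g([K])+1$. Omitting a forced stream then leaves the profit of that slot at least 1 below the profit of its forced streams alone. We write $\Pi^0$, $Q^0$, and $Q_n^0$ for the pattern that consists of all forced streams and nothing else.

*Rounding.* Each reduction constructs rational packets and numbers $\Pi^*$ and $\Delta>0$, with $\log(1/\Delta)$ polynomially bounded. The optimum is at least $E+\Pi^*$ on yes-instances and at most $E+\Pi^*-\Delta$ on no-instances.

The gains may be irrational. However, all values lie in a fixed compact subinterval of $(0,\infty)$, and they solve monotone equations whose derivatives are bounded away from zero. Bisection therefore computes polynomially many bits of the gains in polynomial time.

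Round each live gain to a rational number within a factor $e^{\pm\Delta/(4KN)}$. This leaves feasibility unchanged and alters every rate by at most $\Delta/4$. A rational threshold within $\Delta/8$ of $E+\Pi^*-\Delta/2$ then separates the two cases.

### D. Proof of Lemma 5

We reduce from Partition with equal cardinalities. The instance has $\nu$ gadgets, each with two optional streams. Activating the first, the second, or both adds circuit energy $c_1$, $c_2$, or $c_{12}$, respectively, where

$$
\max\{c_1,c_2\}\le c_{12}<c_1+c_2. \tag{9}
$$

In case (a), a gadget is one slot. With $A,k,l$ as in (6), the streams of $A$ are forced, $k$ and $l$ are optional, and all others are dead. Monotonicity and (6) give (9).

In case (b), choose $k$ that minimizes $c=g(\{k\})>0$. A gadget consists of two consecutive slots in which only $k$ is live, and there are no forced streams. Consecutive gadgets are separated by $\lceil\gamma/c\rceil$ slots in which every stream is dead.

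With a single packet, only the total consumption matters. We may replace every nonempty active set by $\{k\}$ and then switch off all separating slots. If an entire separator was active, this saves at least $\gamma$ and creates at most one startup. Otherwise it does not increase the number of startups. Thus only live streams are needed, and (9) holds with $c_1=c_2=\gamma+c$ and $c_{12}=\gamma+2c$.

In both cases, give the two optional streams the values $v$ and $c_{12}-v$, where $c_{12}-c_2<v<c_1$. Both values are positive. The pair adds zero profit, while either stream alone adds negative profit. The pair adds nominal energy

$$
f(v)=c_{12}+\chi(v)+\chi(c_{12}-v).
$$

The function $f$ is positive and strictly concave. Choose a nondegenerate compact interval $I\subset(c_{12}-c_2,c_1)$ on which $f'$ does not vanish. Choose rationals $f_0$ and $0<\epsilon\le\min\{f_0,1\}$ with $[f_0,f_0+\epsilon]\subseteq f(I)$. Finally, choose $\eta\in(0,1]$ such that a single optional stream adds profit at most $-\eta$ whenever $v\in I$. These constants depend only on the model.

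In gadget $m$, use the value $v_m\in I$ with $f(v_m)=f_0+\epsilon z_m/Z$. Set

$$
E=E_1=Q^0+\nu f_0/2+\epsilon/2,\qquad\Pi^*=\Pi^0.
$$

A pattern has profit $\Pi^*$ if it consists of all forced streams and the optional pairs of some set $\mathcal X$ of gadgets. Every other pattern has profit at most $\Pi^*-\eta$. For the former patterns,

$$
Q(\sigma)-E=\Bigl(|\mathcal X|-\frac\nu2\Bigr)f_0+\epsilon\Bigl(\frac1Z\sum_{m\in\mathcal X}z_m-\frac12\Bigr).
$$

If $\mathcal X$ solves the Partition instance, this difference is zero. The nominal powers are then feasible and attain $E+\Pi^*$. Otherwise its absolute value is at least $\epsilon/(2Z)$. By (7) and (8), a no-instance has optimum at most $E+\Pi^*-\Delta$, with $\Delta=\min\{\eta,\mu\epsilon^2/(4Z^2)\}$. ∎

### E. Proof of Lemma 6

We reduce from ordinary Partition.

*Construction.* Let $0<c<c'$ be marginal charges, attained by adding $k$ to $A$ and $k'$ to $A'$, respectively. In a *small* slot, $A$ is forced and $k$ is optional. In a *large* slot, $A'$ is forced and $k'$ is optional. All other streams are dead. Define

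$$
\zeta=c+\chi(c)<\zeta'=c'+\chi(c'),
$$

and call $\zeta$ and $\zeta'$ the *base sizes* of the two kinds of optional stream.

There are $\nu$ gadgets of four slots each, followed by one closing slot. This fixes $N$ and $\mu$. Choose positive rational constants

$$
\kappa\le\tfrac18\min\{\zeta,\ \zeta'-\zeta,\ 1\},\qquad\kappa_1\le\min\Bigl\{1,\ \chi'\bigl(\tfrac{c+c'}2\bigr)-\chi'(c')\Bigr\}.
$$

Choose a positive rational $\theta$, with $1/\theta$ polynomially bounded, such that

$$
\theta\le\min\{\mu\kappa^2,\ \kappa/\chi'(c),\ (c'-c)/2\}.
$$

Put $\theta_m=16^{-m}\theta$ and $\epsilon=\kappa_1\theta_\nu$. Gadget $m$ has the following slots.

| Slot | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Kind | small | large | small | large |
| Profit added by the optional stream | $\theta_m+\delta_m$ | $2\theta_m+\delta_m$ | $\theta_m$ | $2\theta_m$ |

The value of an optional stream is its listed profit plus $c$ or $c'$, according to its kind. Call the choices $\{1,4\}$ and $\{2,3\}$ *good*. Both add profit $3\theta_m+\delta_m$. The nominal energy of the first exceeds that of the second by $e_m(\delta_m)$, where

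$$
e_m(\delta)=\int_0^\delta\bigl[\chi'(c+\theta_m+t)-\chi'(c'+2\theta_m+t)\bigr]\,dt.
$$

On $[0,\theta_m]$, the integrand lies between $\kappa_1$ and $\chi'(c)$. We can therefore define $\delta_m$ by $e_m(\delta_m)=\epsilon z_m/Z$, and it satisfies

$$
\epsilon/(\chi'(c)Z)\le\delta_m\le\theta_\nu.
$$

The listed profits of gadget $m$ sum to at most $8\theta_m$, so those of all gadgets sum to less than $\theta$. Each optional stream has nominal energy at least its base size. By concavity of $\chi$, the total excess over the base sizes is at most $\chi'(c)\theta\le\kappa$.

Choose rationals

$$
W_m\in(m-1)(\zeta+\zeta')+\zeta'+[\kappa,2\kappa],\qquad W'_m\in m(\zeta+\zeta')+[\kappa,2\kappa].
$$

Let the cumulative harvest at slot $n$ be $Q_n^0+W_m$ in the first two slots of gadget $m$, and $Q_n^0+W'_m$ in its last two slots.

The closing slot has one live stream, which is forced. Let $E$ be $\epsilon/2$ plus the nominal energy of the pattern with all forced streams and the choice $\{2,3\}$ in every gadget. Choose the value of the closing stream in $[V,V+1]$ so that $E$ is a rational number of polynomial length. Its nominal power exceeds $1/2$, so the cumulative harvest is nondecreasing.

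Finally, set

$$
\Pi^*=\Pi^0+\sum_m(3\theta_m+\delta_m),\qquad\Delta=\min\Bigl\{\frac{\theta_\nu}3,\ \frac{\epsilon}{\chi'(c)Z},\ \frac{\mu\epsilon^2}{4Z^2}\Bigr\}.
$$

A pattern with all forced streams, the choice $\{1,4\}$ on a set $\mathcal X$ of gadgets, and the choice $\{2,3\}$ elsewhere has

$$
\Pi(\sigma)=\Pi^*,\qquad Q(\sigma)-E=\epsilon\Bigl(\frac1Z\sum_{m\in\mathcal X}z_m-\frac12\Bigr). \tag{10}
$$

*Yes-instances.* Let $\mathcal X$ solve Partition, and use the nominal powers. The margin $\kappa$ in $W_m$ and $W'_m$ ensures causality in the gadgets, and (10) gives equality in the closing slot. The rate is $E+\Pi^*$.

*No-instances.* Suppose that a feasible allocation has $R>E+\Pi^*-\Delta$. By (7),

$$
\Pi(\sigma)-\Lambda>\Pi^*-\Delta>\Pi^0.
$$

Omitting a forced stream would give $\Pi(\sigma)\le\Pi^0-1+\theta<\Pi^0$. Hence all forced streams are active, and $\Lambda<\theta\le\mu\kappa^2$. By (8), $d<\kappa$.

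The last inequality of (8) now bounds the total base size of the active optional streams. Through the second slot of gadget $m$, it is at most $(m-1)(\zeta+\zeta')+\zeta'+3\kappa$. Through the fourth slot, it is at most $m(\zeta+\zeta')+3\kappa$.

Call a gadget *balanced* if its choice is good or is $\{3,4\}$. A balanced gadget has base size $\zeta+\zeta'$, and its profit is at most that of a good choice.

Suppose that $m$ is the first unbalanced gadget. Since $3\kappa<\min\{\zeta,\zeta'-\zeta\}$, the two bounds exclude $\{1,2\}$, $\{2,4\}$, and every choice of three or more streams. Its choice is therefore $\{1,3\}$, a single stream, or nothing. Each of these loses at least $\theta_m$ relative to a good choice. All later gadgets together add profit at most $8\theta_m/15$. Hence

$$
\Pi(\sigma)\le\Pi^*-7\theta_m/15\le\Pi^*-\Delta,
$$

which is a contradiction.

Thus all gadgets are balanced. The choice $\{3,4\}$ loses $\delta_m\ge\Delta$, so all gadgets are good. Since the instance has no solution, (10) gives $|Q(\sigma)-E|\ge\epsilon/(2Z)$. Then (8) gives $\Lambda\ge\Delta$, which contradicts $\Pi(\sigma)-\Lambda>\Pi^*-\Delta$. ∎

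## References

[1] M. Gregori, M. Payaró, and D. P. Palomar, "Sum-rate maximization for energy harvesting nodes with a generalized power consumption model," *IEEE Trans. Wireless Commun.*, vol. 15, no. 8, Aug. 2016.

[2] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, pp. 57–73, 2008.

[3] O. Ozel, K. Tutuncuoglu, J. Yang, S. Ulukus, and A. Yener, "Transmission with energy harvesting nodes in fading wireless channels: Optimal policies," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 8, pp. 1732–1743, 2011.

[4] C. K. Ho and R. Zhang, "Optimal energy allocation for wireless communications with energy harvesting constraints," *IEEE Trans. Signal Process.*, vol. 60, no. 9, pp. 4808–4818, 2012.

[5] T. Vidal, D. Gribel, and P. Jaillet, "Separable convex optimization with nested lower and upper constraints," arXiv:1703.01484, 2017.

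[6] P. Youssef-Massaad, L. Zheng, and M. Médard, "Bursty transmission and glue pouring: On wireless channels with overhead costs," *IEEE Trans. Wireless Commun.*, vol. 7, no. 12, pp. 5188–5194, 2008.

[7] J. Xu and R. Zhang, "Throughput optimal policies for energy harvesting wireless transmitters with non-ideal circuit power," *IEEE J. Sel. Areas Commun.*, vol. 32, no. 2, pp. 322–332, 2014.

[8] O. Orhan, D. Gündüz, and E. Erkip, "Energy harvesting broadband communication systems with processing energy cost," arXiv:1312.0054, 2013.

[9] M. Gregori, A. Pascual-Iserte, and M. Payaró, "Mutual information maximization for a wireless energy harvesting node considering the circuitry power consumption," in *Proc. IEEE Wireless Commun. Netw. Conf.*, 2013.

[10] M. Gregori and M. Payaró, "On the optimal resource allocation for a wireless energy harvesting node considering the circuitry power consumption," *IEEE Trans. Wireless Commun.*, vol. 13, no. 11, pp. 5968–5984, 2014.

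[11] A. Agnetis, E. Grande, and A. Pacifici, "Demand allocation with latency cost functions," arXiv:0810.1650, 2008.

[12] S. Albers and A. Antoniadis, "Race to idle: New algorithms for speed scaling with a sleep state," *ACM Trans. Algorithms*, vol. 10, no. 2, 2014.

[13] S. F. Love, "Bounded production and inventory models with piecewise concave costs," *Management Sci.*, vol. 20, no. 3, pp. 313–318, 1973.

[14] R. A. Brualdi, "Comments on bases in dependence structures," *Bull. Austral. Math. Soc.*, vol. 1, pp. 161–167, 1969.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. San Francisco, CA, USA: Freeman, 1979.
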